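# A Short Convergence Proof for Constrained Differential Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential multiplier method of Platt and Barr minimizes a function under equality constraints by descending the Lagrangian in the state and ascending it in the multipliers. Their convergence theorem rests on LaSalle's invariance principle. We replace that principle, and the analysis of invariant sets, with one use of the chain rule and one integration. The calculation is known for strongly convex problems with linear constraints, but it needs neither restriction.

We assume twice continuously differentiable data and a bounded trajectory whose damping matrix is positive definite on the closure of the trajectory. The original wording omits the closure, and a counterexample shows that it is then false. Under the corrected hypotheses we also prove exponential convergence to a strict local constrained minimum, even when the constraint gradients are dependent.

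## 1. Introduction

Many neural models compute by letting a differential equation come to rest. When the answer must obey constraints, the resting point should solve

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0. \tag{1}$$

We take $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ to be $C^2$, and write $J$ for the Jacobian of $g$. Let $z=(x,\lambda)$, and let $L(z)=f(x)+\lambda\cdot g(x)$ be the Lagrangian. The basic differential multiplier method (BDMM) of Platt and Barr [10], also called the Arrow–Hurwicz system [1], is

$$\dot x=-\nabla_xL,\qquad \dot\lambda=\nabla_\lambda L=g(x). \tag{2}$$

Its damping matrix and energy are

$$A=\nabla^2 f+\sum_\alpha\lambda_\alpha\nabla^2g_\alpha,\qquad E=\tfrac12|\dot x|^2+\tfrac12|g|^2=\tfrac12|\nabla L|^2. \tag{3}$$

The equilibria are the zeros of $E$. If $A$ is positive definite at an equilibrium $(x^*,\lambda^*)$, then $x^*$ is a strict local minimum of $L(\cdot,\lambda^*)$. Since $L=f$ wherever $g=0$, it is also a strict local minimum of (1).

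The main theorem of [10, section 4.1] concerns a bounded solution that stays in an open set $G$ where $A$ is positive definite. It asserts that the solution approaches the set of equilibria in $\overline G$, provided there are any. Local convergence of a modified method is deduced from it.

This statement needs one repair, because the damping can fade as the solution nears the boundary of $G$. We require $A$ to be positive definite on the closure of the trajectory. That holds if the solution stays in a compact subset of $G$, and also if $A$ is positive definite on $\overline G$.

Section 2 reviews earlier proofs. Section 3 contains the whole of the short proof.

Section 4 shows that a solution starting near a positively damped equilibrium meets the hypotheses automatically, and adds an exponential rate. Section 5 treats the modified method.

Section 6 applies the results to quadratic programming and shows why the repair is needed.

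## 2. Classical Methods of Proving Convergence

This section describes three earlier approaches. Our proof grows out of the third.

### 2.1. The Invariance Principle

The usual proof finds a function that never increases and then applies LaSalle's principle. Platt and Barr use $E$, a function of Krasovskii's type. For convex-concave Lagrangians one can use the distance to an equilibrium instead [1, 4, 5].

This approach is very general, but it has three costs. First, the principle depends on the invariance of limit sets, and so on continuous dependence on initial data. Second, one must still identify the largest invariant set on which the function is constant, a step that [10] asserts without proof. Third, it gives no rate.

### 2.2. Linearization

One can also show that the eigenvalues of the linearized equations have negative real parts, following Polyak [11]. This gives a local exponential rate. A recent local result of this type, under regularity assumptions, is in [3].

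However, dependent constraint gradients produce a zero eigenvalue, and the test then fails. Linearization also says nothing about a solution that is not already near an equilibrium, so it does not give the main theorem.

### 2.3. The Lagrangian as a Potential

Brayton and Moser [2] built Lyapunov functions for circuits by combining an indefinite potential with its squared gradient. Kosaraju et al. [8] put (2), with affine constraints, in that form, but gave the potential $L$ the coefficient zero.

The closest work is Niederländer's [9, Theorem 3.1]. For strongly convex $f$ and affine $g$ in Hilbert space, he combines energy dissipation with identity (6) below to show that $E$ is integrable. He credits the identity to Venets and to Flåm and Ben-Israel.

Section 3 uses the same combination, and we do not claim it as new. Our observation is that it survives nonlinear constraints and nonconvex regions, and that it needs no equilibrium to be given in advance. It therefore proves the theorem of Platt and Barr directly.

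## 3. The Convergence Theorem for the Basic Differential Multiplier Method

This section proves the main theorem by differentiating $E$ and $L$ along a solution.

### 3.1. The Energy Alone Is Not Enough

Write (2) as $\dot z=\Phi(z)$. The off-diagonal blocks of the Jacobian of $\Phi$ cancel in its quadratic form:

$$D\Phi=\begin{pmatrix}-A&-J^T\\ J&0\end{pmatrix},\qquad w^TD\Phi\,w=-u^TAu\quad\text{for } w=(u,v). \tag{4}$$

Since $E=\frac12|\dot z|^2$ and $\ddot z=D\Phi\,\dot z$, we obtain the dissipation law of [10],

$$\dot E=-\dot x^TA\dot x. \tag{5}$$

The right side does not involve $g$. It vanishes whenever $x$ is at rest, even if the constraints are violated. The invariance principle is normally brought in to close this gap.

### 3.2. The Short Proof

The Lagrangian supplies the missing term. By the chain rule and (2),

$$\dot L=|g|^2-|\dot x|^2,\qquad\text{that is,}\qquad E=|\dot x|^2+\tfrac12\dot L. \tag{6}$$

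**Theorem 1.** *Let a solution of (2) stay, for all $t\ge0$, in a compact set $K$ on which $A$ is positive definite. Then $E(t)=O(1/t)$, the set $F$ of equilibria in $K$ is non-empty, and the distance from $z(t)$ to $F$ tends to zero.*

*Proof.* Choose $a>0$ with $A\succeq aI$ on $K$, and let $M=\max_KL-\min_KL$. By (5), $E$ is non-increasing and $|\dot x|^2\le-\dot E/a$. Integrating (6) gives

$$tE(t)\le\int_0^tE\,ds\le\int_0^t\Big(-\frac{\dot E}{a}+\frac{\dot L}{2}\Big)ds\le\frac{E(0)}{a}+\frac M2. \tag{7}$$

So every limit point of $z(t)$ is a zero of the continuous function $E$. Since $K$ is compact, limit points exist and $z(t)$ approaches the set of them. ∎

Taking $K$ to be the closure of the trajectory gives the theorem of Platt and Barr. The region need not be convex, $J$ may have any rank, and the existence of an equilibrium is now a conclusion.

### 3.3. Extensions to the Proof

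Platt and Barr also describe $F$ as the largest invariant set. Within $K$, this follows from (7). If a solution stays in $K$ for all positive and negative times, start (7) at time $s-t$ to get $tE(s)\le\max_KE/a+M/2$. Letting $t\to\infty$ gives $E(s)=0$.

The argument also shows what remains true without the repair. Suppose only that the solution is bounded and that $A$ is positive semidefinite along it. Then $E$ decreases to a limit $E_\infty$ and $L$ is bounded, so averaging (6) gives

$$E_\infty=\lim_{t\to\infty}\frac1t\int_0^t|\dot x|^2ds=\lim_{t\to\infty}\frac1t\int_0^t|g|^2ds. \tag{8}$$

Such a solution approaches the equilibria if and only if the time average of $|\dot x|^2$ tends to zero. In mechanical language, (8) is a virial theorem: kinetic and potential energy have equal averages, so damping that removes the first also removes the second.

## 4. Why the State Stays Near a Minimum

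Theorem 1 assumes that the solution stays where the damping is positive. Near an equilibrium, identity (4) guarantees this.

Let $\hat z=(x^*,\hat\lambda)$ be an equilibrium and put $u=x-x^*$. Integrating (4) along the segment from $\hat z$ to $z$, as in [5], gives

$$(z-\hat z)\cdot\Phi(z)=-\int_0^1u^TA\big(\hat z+s(z-\hat z)\big)\,u\,ds. \tag{9}$$

**Theorem 2.** *Let $A$ be positive definite on an open ball $R$ centered at an equilibrium $z^*=(x^*,\lambda^*)$. Every solution that starts in $R$ stays in $R$ for all $t\ge 0$, approaches the equilibria, and satisfies $x(t)\to x^*$.*

*Proof.* By (9) with $\hat z=z^*$, the distance $|z-z^*|$ cannot increase inside $R$. The solution therefore stays in a closed ball $B\subset R$ centered at $z^*$, and exists for all $t\ge0$. Apply Theorem 1 with $K=B$. At any equilibrium $z\in B$ the left side of (9) is zero, which forces $x=x^*$. ∎

### 4.1. An Exponential Rate

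This subsection goes beyond [10] and is not needed for convergence. It uses the Lagrangian a second time, now to make the distance decrease strictly.

Here $L$ plays the part of the cross term that Qu and Li [12] use for affine constraints of full rank. For the classical discrete method of multipliers, a linear rate without a rank condition is due to Fernández and Solodov [7].

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, $z(t)$ converges exponentially fast to a single equilibrium.*

*Proof.* A solution as in Theorem 1 enters every ball about any one of its limit points, and that point is an equilibrium with $A$ positive definite. So it suffices to treat Theorem 2.

On the ball $B$, let $A\succeq aI$ with $a>0$, and let $b>0$ be a Lipschitz constant for $\nabla L$. Put $J_*=J(x^*)$. Since $J_*^T$ is injective on the range of $J_*$, there is $\sigma>0$ with $|J_*^Tv|\ge\sigma|v|$ on that range. Let $\mu$ be the orthogonal projection of $\lambda-\lambda^*$ onto that range, and set

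$$\hat z=(x^*,\lambda-\mu),\qquad V=|z-\hat z|^2=|u|^2+|\mu|^2.$$

The point $\hat z$ lies in $B$, and it is an equilibrium because $J_*^T(\lambda-\mu-\lambda^*)=0$. Also $\mu\cdot\dot\mu=\mu\cdot\dot\lambda$. Equation (9) and Taylor's theorem at $\hat z$ therefore give

$$\dot V\le-2a|u|^2,\qquad |L-f(x^*)|\le\tfrac b2V. \tag{10}$$

Next compare $\nabla L(z)=(-\dot x,g)$ with $\nabla L(x^*,\lambda)=(J_*^T\mu,0)$. Both points are in $B$, so $|\dot x+J_*^T\mu|^2+|g|^2\le b^2|u|^2$. Since $|\dot x|^2\ge\frac12|J_*^T\mu|^2-|\dot x+J_*^T\mu|^2$, equation (6) yields

$$\dot L\le b^2|u|^2-\tfrac12\sigma^2|\mu|^2. \tag{11}$$

Choose $k\ge b$ with $2ak\ge b^2+\sigma^2/2$, and let $H=L-f(x^*)+kV$. By (10) and (11),

$$\tfrac k2V\le H\le2kV,\qquad \dot H\le-\tfrac12\sigma^2V\le-\frac{\sigma^2}{4k}H. \tag{12}$$

Hence $V$ decays exponentially, and so does $|\dot z|=|\nabla L(z)|\le b\sqrt V$. Integrating $\dot z$ shows that $z$ converges exponentially to a point where $\nabla L=0$. ∎

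## 5. The Modified Differential Multiplier Method

The damping matrix need not be positive definite at a constrained minimum. The modified method (MDMM) of [10] therefore applies (2) to $f+\frac c2|g|^2$ in place of $f$. The equilibria are unchanged, and at each of them the damping matrix becomes $A+cJ^TJ$.

For this matrix to be positive definite at an equilibrium $z^*$, it is necessary that

$$u^TA(z^*)u>0\quad\text{whenever } u\ne0 \text{ and } J(x^*)u=0. \tag{13}$$

This is the standard second-order sufficient condition for a minimum, and [10] uses it implicitly. A classical lemma of Finsler and Debreu [6] says that (13) also suffices when $c$ is large. We include its proof.

**Theorem 4.** *Let $z^*=(x^*,\lambda^*)$ be an equilibrium satisfying (13). For every sufficiently large $c$ there is an open ball about $z^*$ such that every MDMM solution starting in the ball stays there and converges exponentially to an equilibrium. The limit of $x(t)$ is $x^*$, a strict local minimum of (1).*

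*Proof.* Consider the sets of unit vectors $u$ with $u^TA(z^*)u+c|J(x^*)u|^2>0$. They are open in the unit sphere, they grow with $c$, and by (13) they cover it. By compactness, one of them is the whole sphere.

For that $c$ and every larger one, the modified damping matrix is positive definite at $z^*$, and hence on a ball about $z^*$. Apply Theorems 2 and 3 to $f+\frac c2|g|^2$, which equals $f$ wherever $g=0$. ∎

Platt and Barr assume that the solution remains bounded and near the minimum. Theorem 4 proves both.

## 6. Examples

The first example recovers global convergence for quadratic programs. The second shows that the original wording of the main theorem fails.

### 6.1. Quadratic Programming

Let $f$ be quadratic with positive definite Hessian, and let $g$ be affine with at least one zero. A constrained minimum $x^*$ exists. The gradient $\nabla f(x^*)$ is orthogonal to the kernel of $J$, so it equals $-J^T\lambda^*$ for some $\lambda^*$.

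Here $A$ is constant, and Theorems 2 and 3 apply to every ball about $(x^*,\lambda^*)$. The BDMM thus converges exponentially from any starting point, even with redundant constraints.

In [10], global convergence is also claimed for continuous piecewise linear constraints. That claim is false. Take $f=x^2/2$ and $g=\min(1,\,2-x)$. The point $x=2$ is feasible, yet $x(t)=0$, $\lambda(t)=t$ solves (2) with $g=1$ forever.

### 6.2. Damping That Fades at the Boundary

Let $x=(p,q)$, $f=\frac12(1+p^2)q^2$ and $g=p$. Then

$$\dot p=-pq^2-\lambda,\qquad \dot q=-(1+p^2)q,\qquad \dot\lambda=p,\qquad A=\begin{pmatrix}q^2&2pq\\2pq&1+p^2\end{pmatrix}. \tag{14}$$

Since $\det A=q^2(1-3p^2)$, the damping is positive definite on the open convex set $G=\{q>0,\ |p|<\frac12\}$. The only equilibrium is the origin, which lies in $\overline G$.

Start at $(p,q,\lambda)=(\frac14,1,0)$ and put $\rho=p^2+\lambda^2$. Then $0<q\le e^{-t}$ and $\dot\rho=-2p^2q^2$, so $-2e^{-2t}\rho\le\dot\rho\le0$. It follows that

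$$\frac1{16e}\le\rho(t)\le\frac1{16}\qquad\text{for all }t\ge0. \tag{15}$$

The solution is bounded and stays in $G$, so every hypothesis printed in [10] holds. Nevertheless it stays away from the only equilibrium. Hence $E_\infty>0$, and (8) shows that $g$ does not even tend to zero.

## 7. Conclusions

For $C^2$ data, a bounded BDMM trajectory with positive definite damping on its closure approaches equilibrium because of two derivatives. The derivative of the energy bounds $\int|\dot x|^2$, and the derivative of the Lagrangian transfers that bound to $\int|g|^2$.

The invariance proof needs the first derivative as well. The second takes the place of everything else in that proof: continuous dependence, invariance of limit sets, and the identification of the largest invariant set. It also supplies an explicit bound on the constraint error.

Adding the Lagrangian to a squared distance improves the conclusion to exponential convergence. In particular, with a large enough penalty, the MDMM converges locally and exponentially under the second-order sufficient condition alone.
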